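# An Area Criterion for the Sequential Alternating Direction Method of Multipliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $N$ agents that minimize a sum of private convex costs subject to $\sum_i A_ix_i=b$, where each $A_i$ has full column rank. The agents update in turn, using the direct multi-block Alternating Direction Method of Multipliers (ADMM) with constant parameters. For every fixed constraint matrix whose blocks have at least three columns, we prove a dichotomy governed by a signed area on the null space of the matrix. If the area vanishes, a dual stepsize computed from the matrix alone gives convergence at the ergodic rate $O(1/k)$ for all closed convex costs that admit a saddle point. If it does not vanish, then for a typical convex cost, in the sense of Baire category, no penalty, dual stepsize or positive semidefinite proximal term makes the method converge from all points near the solution. For scalar blocks a suitable stepsize always exists. For network constraints $\sum_i a_{ei}x_i=b_e$ with $x_i\in\mathbb R^d$, the classification is complete in every dimension $d$.**

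## I. Introduction

Many problems in learning, estimation and resource allocation ask a group of agents to minimize the sum of their costs under linear coupling constraints. A simple way to apply ADMM to such a problem is to let the agents minimize the augmented Lagrangian one after another, and then update the multiplier. Wei and Ozdaglar [14] proved an $O(1/k)$ rate for this method, for any number of agents, when the constraint matrix is the incidence matrix of a graph. Chen, He, Ye and Yuan [3] later showed that the same method can diverge with three agents. Some property of the incidence matrix must therefore be responsible for the result of [14]. Our aim is to find the property that makes the sequential method reliable.

Work on the multi-block method has followed two main lines. The first changes the algorithm, for instance by back substitution [8], parallel proximal updates [5] or graph splittings [1], [2]. The second keeps the sequential updates and restricts the problem. Known sufficient conditions include orthogonality of blocks [3] and strong convexity [7], [12]. Hong and Luo [10] proved that a small dual stepsize suffices for structured costs that satisfy error bounds. Their stepsize depends on the costs.

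On the negative side, no stepsize works for all problem data [3]. Xu and Wang [15] recently found a periodic orbit for the constraint $x_1+x_2+x_3=b$ in $\mathbb R^2$ at the standard stepsize. They also showed that a problem-dependent stepsize restores convergence in their class, although no stepsize is uniform over the class. In these results the bad problem is chosen after the stepsize. They do not say which fixed matrices are safe, or whether tuning can always repair a given problem.

We answer both questions in terms of a skew-symmetric form on the null space of the constraint matrix, which we call the *area form*. All blocks are assumed to have full column rank, and the convergence statements assume closed convex costs and a saddle point.

1. If the area form vanishes, the method converges at the ergodic rate $O(1/k)$ with an explicit dual stepsize that depends only on the matrix. No proximal term, error bound, smoothness or strong convexity is needed (Theorem 4.3).
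2. If all blocks are scalar, such a stepsize exists for every matrix. In this case convergence means that the distance to the set of saddle points tends to zero (Theorem 4.6).
3. If the area form does not vanish and every block has at least three columns, a residual set of convex costs defeats *all* constant parameter choices at once, from starting points arbitrarily close to a saddle point. The same holds for matrices of the form $\bar A\otimes I_2$ (Theorem 4.10).

The third result concerns the given matrix in its given dimensions. In particular, for these matrices the small-stepsize principle of [10] extends to general convex costs exactly when the area form vanishes.

Our analysis uses several earlier ideas. The telescoping argument for the first result comes from [14]. Writing the lag of a sweep as a symmetric term plus a term that acts through the residual is also the basis of Xu's hybrid method [16], where the updates are modified to obtain such a decomposition. The descent of the augmented Lagrangian and the potential function for the second result are from [10]. The third result uses a connectedness argument of Ważewski type (see [4]) and a category argument in the tradition of [11].

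Section II states the problem and defines the area form. Section III describes the algorithm. Section IV contains the analysis, and Section V concludes.

**Basic Notation and Notions:**

Vectors are columns and a prime denotes transposition. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_H^2=x'Hx$, and $\otimes$ for the Kronecker product. The subdifferential and the conjugate of $f$ are $\partial f$ and $f^*$. A subset of a complete metric space is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, residual sets are dense.

## II. Formulation

Agent $i$ has a variable $x_i\in\mathbb R^{n_i}$, a cost $f_i$ and a matrix $A_i\in\mathbb R^{M\times n_i}$. With $A=[A_1,\dots,A_N]$ and $n=\sum_in_i$, the problem is

$$\min_x\ F(x)=\sum_{i=1}^Nf_i(x_i)\qquad\text{s.t.}\quad Ax=b.\tag{1}$$

Its Lagrangian is $L(x,\lambda)=F(x)-\lambda'(Ax-b)$. The first assumption below holds throughout the paper.

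*Assumption 1: (Rank)* Each $A_i$ has full column rank, and $b$ lies in the range of $A$.

*Assumption 2: (Convexity)* Each $f_i:\mathbb R^{n_i}\to(-\infty,\infty]$ is closed, proper and convex.

*Assumption 3: (Saddle Point)* The function $L$ has a saddle point.

We denote the set of saddle points by $X^*\times\Lambda^*$ and the optimal value by $F^*$.

Let $U$ be the strictly upper block triangular part of $A'A$, with blocks $A_i'A_j$ for $i<j$. For $z,w\in\ker A$, the *area form* is

$$\omega(z,w)=z'(U-U')w=\sum_{i<j}\big[(A_iz_i)'(A_jw_j)-(A_iw_i)'(A_jz_j)\big].\tag{2}$$

To explain the name, fix a row $e$ and place the plane vectors $\big((A_iz_i)_e,(A_iw_i)_e\big)$ head to tail, in the order of the agents. They form a closed polygon because $Az=Aw=0$. The number $\omega(z,w)$ is twice the total signed area of these $M$ polygons.

We call $A$ *area-free* if $\omega$ vanishes on $\ker A$. Equivalently, $Z'UZ$ is symmetric, where the columns of $Z$ form a basis of $\ker A$. The following examples illustrate the definition.

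- If every row involves at most two agents, as in [14], every polygon is degenerate and $A$ is area-free.
- If $\dim\ker A\le1$, then $A$ is area-free.
- The matrix $\bar A\otimes I_d$ is area-free if and only if $\bar A$ is. Hence every consensus constraint $(\bar A\otimes I_d)x=0$ with $\ker\bar A=\operatorname{span}\{\mathbf 1\}$ is area-free. This includes the Laplacian of a connected graph, whose rows involve whole neighborhoods.
- The matrix $[1,1,1]$ is not area-free, since $z=(1,-1,0)'$ and $w=(0,1,-1)'$ give $\omega(z,w)=1$.

The negative results require one more assumption.

*Assumption 4: (Block Size)* Either $n_i\ge3$ for all $i$, or $A_i=\bar A_i\otimes I_2$ for all $i$ and some matrices $\bar A_i$.

## III. Algorithm

### A. Sequential ADMM

The augmented Lagrangian is $L_\beta(x,\lambda)=L(x,\lambda)+\frac\beta2\|Ax-b\|^2$. The parameters are a penalty $\beta>0$, a relative dual stepsize $\gamma>0$, and a symmetric positive semidefinite matrix $P=\operatorname{diag}(P_1,\dots,P_N)$. We write $\pi=(\beta,\gamma,P)$.

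A. Choose any $x^0\in\mathbb R^n$ and $\lambda^0\in\mathbb R^M$.

B. For $k\ge0$, the agents $i=1,\dots,N$ compute in turn

$$x_i^{k+1}=\operatorname*{argmin}_{x_i}\ L_\beta(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_N^k,\lambda^k)+\frac\beta2\|x_i-x_i^k\|_{P_i}^2,\tag{3}$$

and the multiplier is then updated by

$$\lambda^{k+1}=\lambda^k-\gamma\beta(Ax^{k+1}-b).\tag{4}$$

**Remarks**: Under Assumptions 1 and 2, each subproblem has a unique solution. The choice $P=0$ gives the direct multi-block ADMM. If in addition $\gamma=1$ and $A$ is an incidence matrix, we obtain the algorithm of [14]. Linearized variants correspond to nonzero $P$.

### B. Normalization

Replacing $x_i$ by $(A_i'A_i)^{1/2}x_i$, with the corresponding change of $P_i$, preserves the algorithm and the area form. The component of $\lambda^k$ orthogonal to the range of $A$ is constant and has no effect, so we may also write the constraint in an orthonormal basis of that range. Both changes can be made so as to preserve Assumption 4. We therefore assume from now on that

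$$A_i'A_i=I\ \text{ for all }i,\qquad AA'\succ0.$$

All constants below refer to the normalized matrix.

Define $J=P-U$ and $R=P+\frac12I$. Since $A'A=I+U+U'$, we have

$$z'Jw=z'Rw-\tfrac12\omega(z,w)\qquad\text{for }z,w\in\ker A.\tag{5}$$

## IV. Convergence Analysis

We use the notation

$$r^k=Ax^k-b,\qquad\Delta^k=x^{k+1}-x^k,\qquad y^k=\frac1k\sum_{s=k+1}^{2k}x^s.$$

For a saddle point $(x^*,\lambda^*)$, let $G_k=L(x^k,\lambda^*)-F^*\ge0$. We first record two properties of a sweep. We then treat area-free matrices, scalar blocks, and matrices with nonzero area.

*Lemma 4.1:* Under Assumption 2, update (3) is equivalent to

$$A'\lambda^k-\beta A'r^{k+1}-\beta J\Delta^k\in\partial F(x^{k+1}).\tag{6}$$

Moreover,

$$L_\beta(x^{k+1},\lambda^{k+1})-\gamma\beta\|r^{k+1}\|^2=L_\beta(x^{k+1},\lambda^k)\le L_\beta(x^k,\lambda^k)-\frac\beta2\|\Delta^k\|^2.\tag{7}$$

The fixed points of the algorithm are exactly the saddle points of $L$.

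*Proof:* After the update of agent $i$, the residual is $r^{k+1}-\sum_{j>i}A_j\Delta_j^k$. The optimality condition of (3) is therefore the $i$th block of (6). The equality in (7) follows from (4). The inequality follows by summing over the agents, since each subproblem is $\beta$-strongly convex. By (4) and (6), a point is fixed if and only if $Ax=b$ and $A'\lambda\in\partial F(x)$. ■

### A. Area-Free Matrices

For an incidence matrix, the proof in [14] rests on the identity $-U=B'B-A'B$, where $B=\min\{0,A\}$. Every area-free matrix satisfies an identity of this kind. Let $\sigma$ be the smallest eigenvalue of $AA'$, and set

$$m_A=\frac{8(1+\|U\|)^4}{\sigma}.$$

*Lemma 4.2:* If $A$ is area-free, then $-U=H+A'E$ for a symmetric matrix $H\succ0$ and a matrix $E$ with $2\|E\|^2\le m_A$.

*Proof:* Use orthonormal coordinates adapted to $\ker A\oplus(\ker A)^\perp$, and let $u=\|U\|$. By (5) with $P=0$, the matrix $-U$ has the form below, and we define $H$ accordingly:

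$$-U=\begin{bmatrix}\frac12I&S_{12}\\S_{21}&S_{22}\end{bmatrix},\qquad H=\begin{bmatrix}\frac12I&S_{12}\\S_{12}'&(2u^2+1)I\end{bmatrix}.$$

The Schur complement $(2u^2+1)I-2S_{12}'S_{12}$ is positive definite, so $H\succ0$. The range of $-U-H$ lies in $(\ker A)^\perp$, and its norm is at most $2u^2+3u+1\le2(1+u)^2$. The matrix $E=(AA')^{-1}A(-U-H)$ has the required properties. ■

*Theorem 4.3:* Let $A$ be area-free and let Assumptions 2 and 3 hold. Suppose that for some $m\ge0$,

$$mI+P\succeq m_AI,\qquad0<\gamma\le\frac1{2m+1}.\tag{8}$$

Then, for every $\beta>0$ and every starting point, $(x^k,\lambda^k)$ converges to a saddle point and

$$|F(y^k)-F^*|+\|Ay^k-b\|=O(1/k).\tag{9}$$

In particular, this holds for $P=0$ and $\gamma\le1/(2m_A+1)$, and also for $P=m_AI$ and $\gamma=1$.

*Proof:* Fix a saddle point. For $k\ge1$, define

$$V_k=\frac{\|\lambda^k-\lambda^*\|^2}{2\gamma\beta}+\frac\beta2\|x^k-x^*\|_{H+P}^2,\qquad\Theta_k=V_k+m\big(L_\beta(x^k,\lambda^k)-F^*\big).$$

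Write $r=r^{k+1}$ and $\Delta=\Delta^k$. We apply the subgradient inequality for (6) at $x^*$, using $J=H+P+A'E$ and $A(x^{k+1}-x^*)=r$. This gives

$$\begin{aligned}G_{k+1}&\le(\lambda^k-\lambda^*)'r-\beta\|r\|^2-\beta(x^{k+1}-x^*)'(H+P)\Delta-\beta r'E\Delta\\&=V_k-V_{k+1}-\beta\Big(1-\frac\gamma2\Big)\|r\|^2-\frac\beta2\|\Delta\|_{H+P}^2-\beta r'E\Delta.\end{aligned}$$

By Lemma 4.2 and (8),

$$|r'E\Delta|\le\tfrac14\|r\|^2+\|E\Delta\|^2\le\tfrac14\|r\|^2+\tfrac m2\|\Delta\|^2+\tfrac12\|\Delta\|_P^2.$$

Adding $m$ times (7) and using $\gamma(m+\frac12)\le\frac12$, we obtain

$$\Theta_{k+1}+G_{k+1}+\frac\beta4\|r^{k+1}\|^2+\frac\beta2\|\Delta^k\|_H^2\le\Theta_k.\tag{10}$$

Since $m\gamma\le\frac12$, we also have

$$\Theta_k-V_k=m\Big(G_k-(\lambda^k-\lambda^*)'r^k+\frac\beta2\|r^k\|^2\Big)\ge-\frac m{2\beta}\|\lambda^k-\lambda^*\|^2\ge-\frac{V_k}2.\tag{11}$$

Thus $\Theta_k\ge V_k/2$. By (10), the iterates are bounded, and $G_k$, $r^k$ and $\Delta^k$ tend to zero. The graph of $\partial F$ is closed, so (6) shows that every cluster point is a saddle point.

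The equality in (11) gives $\Theta_k-V_k\to0$. Hence $V_k$ converges, whichever saddle point was fixed. Taking that saddle point to be a cluster point yields $V_k\to0$, so the iterates converge.

Finally, (10) and convexity give $0\le L(y^k,\lambda^*)-F^*\le\Theta_1/k$, while (4) gives $Ay^k-b=(\lambda^k-\lambda^{2k})/(\gamma\beta k)$. These relations imply (9). ■

### B. Scalar Blocks

In this subsection $n_i=1$ for all $i$, Assumptions 2 and 3 hold, and the area form is arbitrary. Let $\chi$ be the largest reciprocal of the least singular value among all submatrices of $A$ formed by linearly independent columns. The next lemma is a standard conformal decomposition (cf. [13]).

*Lemma 4.4:* For every $y\in\mathbb R^N$ there is $\hat y$ such that $A\hat y=Ay$, each $\hat y_i$ lies between $0$ and $y_i$, and $\|\hat y\|\le\chi\|Ay\|$.

*Proof:* Consider the polyhedron of vectors $u$ with $Au=Ay$, $u_iy_i\ge0$ for all $i$, and $u_i=0$ whenever $y_i=0$. It is pointed. Its vertices are supported on independent columns, so they have norm at most $\chi\|Ay\|$. Write $y$ as a convex combination $\hat y$ of vertices plus a recession direction. Both summands obey the sign constraints, which proves the claim. ■

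Let $q(\lambda)=\inf_xL_\beta(x,\lambda)$.

*Lemma 4.5:* The following statements hold.

(a) The infimum is attained at some $\bar x$. With $\bar r=A\bar x-b$, we have for all $\tilde\lambda$

$$0\le q(\lambda)-\bar r'(\tilde\lambda-\lambda)-q(\tilde\lambda)\le\frac1{2\beta}\|\tilde\lambda-\lambda\|^2.\tag{12}$$

Moreover $q\le F^*$, with equality on $\Lambda^*$.

(b) If $F^*-q(\lambda^k)$ is bounded, so is $\operatorname{dist}(\lambda^k,\Lambda^*)$. If $G_k+\|r^k\|$ is bounded, so is $\operatorname{dist}(x^k,X^*)$. Both implications also hold with "tends to zero" in place of "is bounded".

*Proof:* Fix a saddle point and define the nonnegative closed convex functions

$$h_i(t)=f_i(t)-f_i(x_i^*)-(A_i'\lambda^*)(t-x_i^*),\qquad\tilde h_i(t)=f_i^*(t)+f_i(x_i^*)-tx_i^*.$$

They satisfy

$$L(x,\lambda^*)-F^*=\sum_ih_i(x_i),\qquad F^*-\inf_xL(x,\mu)=\sum_i\tilde h_i(A_i'\mu).$$

(a) With $r=Ax-b$, we have $L_\beta(x,\lambda)-F^*=\sum_ih_i(x_i)-(\lambda-\lambda^*)'r+\frac\beta2\|r\|^2$. Thus $r$ is bounded along a minimizing sequence. Apply Lemma 4.4 to $y=x-x^*$ and replace $x$ by $x^*+\hat y$. This preserves $r$, increases no $h_i$, and makes the sequence bounded. Hence a minimizer $\bar x$ exists.

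The point $\bar x$ also minimizes $L(\cdot,\mu)$ for $\mu=\lambda-\beta\bar r$, and the minimum value is $q(\lambda)+\frac\beta2\|\bar r\|^2$. Therefore

$$F^*-q(\lambda)=\sum_i\tilde h_i(A_i'\mu)+\frac\beta2\|\bar r\|^2\ge0.\tag{13}$$

On $\Lambda^*$ we also have $q\ge F^*$, because $L_\beta\ge L$. The first inequality in (12) is $q(\tilde\lambda)\le L_\beta(\bar x,\tilde\lambda)$. The second follows by minimizing $L_\beta(x,\tilde\lambda)\ge L(x,\mu)-\frac1{2\beta}\|\tilde\lambda-\mu\|^2$ over $x$.

(b) The zero sets of $h_i$ and $\tilde h_i$ are nonempty closed intervals $I_i$ and $\tilde I_i$, and

$$X^*=\{x:Ax=b,\ x_i\in I_i\ \forall i\},\qquad\Lambda^*=\{\mu:A_i'\mu\in\tilde I_i\ \forall i\}.$$

By convexity in one variable, bounded values of one of these functions force a bounded distance to its zero set. Likewise, values tending to zero force that distance to zero. Hoffman's theorem [9] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Together with (13), this proves (b). ■

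*Theorem 4.6:* Let $n_i=1$ for all $i$, and let Assumptions 2 and 3 hold. Suppose that $P=0$ and

$$0<\gamma\le\frac1{4+6\chi^2\|U\|^2}.$$

Then, for every $\beta>0$ and every starting point, the distance from $(x^k,\lambda^k)$ to $X^*\times\Lambda^*$ tends to zero, and (9) holds.

*Proof:* Let $\bar x^k$ minimize $L_\beta(\cdot,\lambda^k)$, and set $\bar r^k=A\bar x^k-b$ and $y=x^{k+1}-\bar x^k$. Compare (6) with $A'\lambda^k-\beta A'\bar r^k\in\partial F(\bar x^k)$. Monotonicity of each $\partial f_i$ gives $y_i(U\Delta^k-A'Ay)_i\ge0$. These inequalities remain true with $\hat y_i$ in place of $y_i$. Their sum is $\|Ay\|^2\le\hat y'U\Delta^k$, and hence

$$\|r^{k+1}-\bar r^k\|\le\chi\|U\|\,\|\Delta^k\|.\tag{14}$$

This bound does not depend on the costs. It takes the place of the error bound in [10].

For $k\ge1$, let $\Psi_k=L_\beta(x^k,\lambda^k)-2q(\lambda^k)+F^*$. Then $\Psi_k\ge F^*-q(\lambda^k)\ge0$ and $\Psi_k\ge L_\beta(x^k,\lambda^k)-F^*$. By (12) and the equality in (7),

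$$\Psi_{k+1}\le L_\beta(x^{k+1},\lambda^k)-2q(\lambda^k)+F^*+\gamma\beta\big(\|r^{k+1}-\bar r^k\|^2-\|\bar r^k\|^2+\gamma\|r^{k+1}\|^2\big).$$

Since $\gamma\le\frac14$, the bracket is at most $\frac32\|r^{k+1}-\bar r^k\|^2-\frac12\|\bar r^k\|^2$. Using (14), we get

$$\Psi_{k+1}\le L_\beta(x^{k+1},\lambda^k)-2q(\lambda^k)+F^*+\frac\beta4\|\Delta^k\|^2-\frac{\gamma\beta}2\|\bar r^k\|^2.\tag{15}$$

Together with (7), this gives

$$\delta_k^2:=\Psi_k-\Psi_{k+1}\ge\frac\beta4\|\Delta^k\|^2+\frac{\gamma\beta}2\|\bar r^k\|^2.$$

Thus $\delta_k\to0$, and $\Delta^k$, $\bar r^k$ and $r^{k+1}$ are all $O(\delta_k)$.

By Lemma 4.5, $\operatorname{dist}(\lambda^k,\Lambda^*)$ is bounded. Since $\Lambda^*$ is a polyhedron, we can write $\lambda^k=\hat\lambda^k+\nu^k$, where $\hat\lambda^k$ is bounded and $\nu^k$ is a recession direction of $\Lambda^*$. We have $L(x^k,\lambda^*+t\nu^k)\ge F^*$ for all $t\ge0$, so $(\nu^k)'r^k\le0$. Consequently $L_\beta(x^k,\lambda^k)\ge L(x^k,\hat\lambda^k)$, which gives

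$$G_k\le\Psi_k+O(\|r^k\|).\tag{16}$$

Hence $\operatorname{dist}(x^k,X^*)$ is bounded as well.

By (6), $\beta U\Delta^k$ is a subgradient of $L_\beta(\cdot,\lambda^k)$ at $x^{k+1}$. Comparison with the nearest point of $X^*$ gives $L_\beta(x^{k+1},\lambda^k)-F^*\le O(\delta_k)$. Similarly, (12) at the nearest point of $\Lambda^*$ gives $F^*-q(\lambda^k)=O(\delta_k)$. Substituting into (15), we find a constant $c>0$ such that

$$\Psi_{k+1}^2\le c(\Psi_k-\Psi_{k+1}).$$

As long as $\Psi_{k+1}>0$, this implies $1/\Psi_{k+1}-1/\Psi_k\ge1/(c+\Psi_1)$. Therefore $\Psi_k=O(1/k)$. Convergence of the distances now follows from (16) and Lemma 4.5.

By the Cauchy–Schwarz inequality, $\frac1k\sum_{s=k+1}^{2k}\|r^s\|=O(\sqrt{\Psi_k/k})=O(1/k)$. Averaging (16) and using convexity proves (9). ■

### C. Matrices with Nonzero Area

We first locate a plane in $\ker A$ that carries area and can be tilted out of $\ker A$ by the agents. This produces unstable quadratic costs. We then plant small copies of these costs inside an arbitrary convex cost.

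*Lemma 4.7:* Suppose that Assumption 4 holds and $A$ is not area-free. Fix $P$. There exist a product of subspaces $W=W_1\times\dots\times W_N$, a basis $z,w$ of $W\cap\ker A$, a vector $p\in\mathbb R^n$ supported on one block, and a block diagonal matrix $C$ with the following properties. If $\Gamma$ is the orthogonal projector onto $(AW)^\perp$, then

$$\begin{gathered}z'Rz=w'Rw=1,\qquad z'Rw=0,\qquad\omega(z,w)\ne0,\\p'z=0,\qquad p'w\ne0,\qquad\Gamma ACz\ne0,\qquad(\Gamma ACz)'(\Gamma ACw)=0.\end{gathered}\tag{17}$$

*Proof:* *Step 1: a plane with area.* Consider any set of columns of $A$ such that $\omega$ is nonzero on the null vectors supported on that set. Choose a maximal independent subset $\mathcal S$. For each remaining column $c$ of the set, there is a unique null vector $z^c$ supported on $\mathcal S\cup\{c\}$ with entry $1$ at $c$. These vectors span the null vectors supported on the set, so $\omega(z^c,z^{\tilde c})\ne0$ for some pair $c,\tilde c$.

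Let $Z_0$ be the span of this pair, and let $W_i$ be the projection of $Z_0$ onto block $i$. Every vector of $W$ is supported on $\mathcal S\cup\{c,\tilde c\}$, so $W\cap\ker A=Z_0$.

Call block $i$ *active* if $W_i\ne\{0\}$, and *free* if $\Gamma A_i\ne0$. We will make the choices above so that one of the following holds:

(I) some $W_i$ has dimension two, and some active block is free;

(II) every active block is free and has $\dim W_i=1$.

*Step 2: the choice of columns.* If $A=\bar A\otimes I_2$, then $A$ is an orthogonal sum of two copies of $\bar A$. We apply Step 1 to the columns of the first copy. The second copy is orthogonal to $AW$, so every block is free, and (I) or (II) holds.

Suppose instead that all $n_i\ge3$. Let $\mathcal I$ be a minimal set of blocks such that $\omega$ is nonzero on the null vectors supported on $\mathcal I$. Apply Step 1 to all columns of these blocks, choosing $\mathcal S$ to contain one entire block. By minimality, every block in $\mathcal I$ is active.

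The block contained in $\mathcal S$ has at least three columns, but it contributes at most two dimensions to $W$. Hence $\dim W\le|\mathcal S|+1$, and

$$\dim AW=\dim W-2<|\mathcal S|.$$

So some block in $\mathcal I$ is free. If some $W_i$ has dimension two, (I) holds.

Otherwise $W_i$ is a line for every $i\in\mathcal I$, and we claim that (II) holds. Suppose that $j\in\mathcal I$ is not free. Enlarging $W_j$ to a plane does not change $AW$, so it enlarges $Z_0$ to a three-dimensional space $Z_1$ of null vectors. A skew-symmetric form in odd dimension is singular, so there is a nonzero $v\in Z_1$ with $\omega(v,Z_1)=0$.

For $i\in\mathcal I\setminus\{j\}$, the form vanishes on the plane $\{x\in Z_1:x_i=0\}$, by minimality of $\mathcal I$. This plane must contain $v$, since otherwise $\omega$ would vanish on $Z_1$. Thus $v$ is supported on block $j$, and $A_jv_j=0$. This contradicts Assumption 1.

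*Step 3: case (I).* Let $j$ be active and free. Choose a nonzero $u\in W_j$ and a vector $t$ with $\Gamma A_jt\ne0$. Let $C$ equal $tu'$ on block $j$ and zero elsewhere. The functional $x\mapsto u'x_j$ is nonzero on $Z_0$. Choose an $R$-orthonormal basis $z,w$ of $Z_0$ with $u'w_j=0$. Then $\Gamma ACw=0$ and $\Gamma ACz\ne0$. On a block with $\dim W_i=2$, the vectors $z_i$ and $w_i$ are independent, so a suitable $p$ exists on that block.

*Step 4: case (II).* For each active $i$, let the unit vector $u_i$ span $W_i$. Choose $t_i$ so that $v_i=\Gamma A_it_i$ satisfies $\|v_i\|^2=u_i'R_iu_i$, where $R_i$ is the $i$th diagonal block of $R$. Let $p$ be one of the $u_i$, extended by zeros. Choose an $R$-orthonormal basis $z,w$ of $Z_0$ with $p'z=0$. Then $p'w\ne0$.

Let $C$ have blocks $\theta_it_iu_i'$ for active $i$, with real coefficients $\theta_i$, and zero blocks otherwise. The linear map $\theta\mapsto\Gamma ACz=\sum_i\theta_i(u_i'z_i)v_i$ is nonzero. The quadratic form $\theta\mapsto(\Gamma ACz)'(\Gamma ACw)$ has trace

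$$\sum_i(u_i'z_i)(u_i'w_i)\,u_i'R_iu_i=z'Rw=0.$$

A real quadratic form with zero trace vanishes on every vector of some orthonormal basis: it vanishes at some unit vector, and one continues in the orthogonal complement. At least one vector $\theta$ of this basis gives $\Gamma ACz\ne0$.

In both cases $\omega(z,w)\ne0$, because $z,w$ is a basis of $Z_0$. ■

When $b=0$ and $F(x)=\frac12x'Qx$ with $Q\succ0$ block diagonal, one iteration is a linear map of $(x,\lambda)$. We denote its matrix by $T(Q)$.

*Lemma 4.8:* Suppose that Assumption 4 holds and $A$ is not area-free. For every $\pi$, there is a block diagonal $Q\succ0$ such that $T(Q)$ has an eigenvalue of modulus greater than one and no eigenvalue of modulus one. Moreover, $T(Q+\alpha I)$ has spectral radius less than one for all large $\alpha$.

*Proof:* *Step 1: an eigenvalue equation.* Take the data of Lemma 4.7. For small $\varepsilon>0$, let $W_\varepsilon=(I+\varepsilon C)W$, which is again a product of subspaces. Consider the separable cost that equals $\frac{\beta\varepsilon}2(p'x)^2$ on $W_\varepsilon$ and $+\infty$ elsewhere. By (6), the iteration is the linear map $T_\varepsilon:(x,\lambda)\mapsto(x^+,\lambda^+)$ determined by

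$$x^+\in W_\varepsilon,\qquad\beta\varepsilon pp'x^+-A'\lambda+\beta A'Ax^++\beta J(x^+-x)\perp W_\varepsilon,\qquad\lambda^+=\lambda-\gamma\beta Ax^+.$$

For complex $\zeta\notin\{0,1\}$, put

$$K=\varepsilon pp'+\Big(1+\frac\gamma{\zeta-1}\Big)A'A+\Big(1-\frac1\zeta\Big)J.$$

Suppose that a nonzero $\xi$ in the complexification of $W_\varepsilon$ satisfies $y'K\xi=0$ for all $y\in W_\varepsilon$. Substitution shows that $\big(\xi/\zeta,\,-\gamma\beta A\xi/(\zeta-1)\big)$ is then an eigenvector of $T_\varepsilon$ with eigenvalue $\zeta$.

*Step 2: the limit $\varepsilon\to0$.* Complete $z,w$ to a basis of $W$ by vectors $e_1,\dots,e_l$. The vectors $Ae_j$ form a basis of $AW$, so their Gram matrix $\Sigma$ is nonsingular. Choose $\tilde z,\tilde w\in W$ with $A\tilde z=(I-\Gamma)ACz$ and $A\tilde w=(I-\Gamma)ACw$. For small $\varepsilon$, the vectors

$$z_\varepsilon=(I+\varepsilon C)(z-\varepsilon\tilde z),\qquad w_\varepsilon=(I+\varepsilon C)(w-\varepsilon\tilde w),\qquad(I+\varepsilon C)e_j$$

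form a basis of $W_\varepsilon$. We have $Az_\varepsilon=\varepsilon\Gamma ACz+O(\varepsilon^2)$ and $Aw_\varepsilon=\varepsilon\Gamma ACw+O(\varepsilon^2)$. In particular, their inner products with $A(I+\varepsilon C)e_j$ are $O(\varepsilon^2)$.

Set $\zeta=1+\varepsilon s$. By (5) and (17), the matrix of the bilinear form $K$ in this basis is

$$\begin{bmatrix}\varepsilon K_0(s)+O(\varepsilon^2)&O(\varepsilon)\\O(\varepsilon)&\frac\gamma{\varepsilon s}\Sigma+O(1)\end{bmatrix},\qquad K_0(s)=\begin{bmatrix}s+c_1/s&-\kappa s\\\kappa s&s+c_0+c_2/s\end{bmatrix},\tag{18}$$

uniformly for $s$ in compact subsets of the open right half plane. Here

$$\kappa=\tfrac12\omega(z,w)\ne0,\qquad c_0=(p'w)^2>0,\qquad c_1=\gamma\|\Gamma ACz\|^2>0,\qquad c_2=\gamma\|\Gamma ACw\|^2\ge0.$$

The determinant of the first matrix in (18) is holomorphic in $s$. After multiplication by $\varepsilon^{l-2}$, it converges locally uniformly to $(\gamma/s)^l\det\Sigma\,\det K_0(s)$. Furthermore,

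$$s^2\det K_0(s)=(1+\kappa^2)s^4+c_0s^3+(c_1+c_2)s^2+c_0c_1s+c_1c_2.$$

If all roots of a real quartic $\sum_ja_js^j$ with $a_4>0$ lie in the closed left half plane, the Routh–Hurwitz criterion [6] and continuity give $a_3a_2a_1-a_4a_1^2-a_3^2a_0\ge0$. For our quartic,

$$a_3a_2a_1-a_4a_1^2-a_3^2a_0=-\kappa^2c_0^2c_1^2<0.$$

So $\det K_0$ has a zero with positive real part. By Rouché's theorem, the full determinant has such a zero $s$ for small $\varepsilon$. Then $1+\varepsilon s$ is an eigenvalue of $T_\varepsilon$ of modulus greater than one. Fix this $\varepsilon$.

*Step 3: finite costs.* Let $\Pi$ be the orthogonal projector onto $W_\varepsilon^\perp$, and let $Q_\nu=\beta\varepsilon pp'+\nu\Pi+\nu^{-1}I$. This matrix is block diagonal and positive definite. As $\nu\to\infty$, the linear solution map of each subproblem converges to that of the constrained subproblem. Hence $T(Q_\nu)\to T_\varepsilon$. Fix $Q=Q_\nu$ such that $T(Q)$ has spectral radius greater than one.

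*Step 4: the remaining claims.* For the cost matrix $Q+\alpha I$ with $\alpha\ge0$, relation (6) reads

$$\big(Q+\alpha I+\beta(I+P+U')\big)x^+=A'\lambda+\beta Jx.\tag{19}$$

The matrix on the left is block triangular and invertible. As $\alpha\to\infty$,

$$x^+=\alpha^{-1}A'\lambda+e,\qquad\lambda^+=(I-\gamma\beta\alpha^{-1}AA')\lambda-\gamma\beta Ae,\qquad\|e\|=O(\alpha^{-1}\|x\|+\alpha^{-2}\|\lambda\|).$$

Since $AA'\succ0$, the iteration is a strict contraction in the norm $\|\lambda\|+\alpha^{-1/2}\|x\|$ for large $\alpha$.

It follows that the rational function $\alpha\mapsto\det\big(I-T(Q+\alpha I)\otimes T(Q+\alpha I)\big)$ is not identically zero. It vanishes whenever $T(Q+\alpha I)$ has an eigenvalue $\zeta$ of modulus one, because $\bar\zeta$ is then an eigenvalue too. This happens for only finitely many $\alpha$. Adding a suitable small multiple of $I$ to $Q$ completes the proof. ■

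The cost in Lemma 4.8 depends on $\pi$. To remove this dependence, we need a form of nonconvergence that survives uniformly small perturbations.

A *frame* consists of a decomposition $\mathbb R^{n+M}=\mathcal V_s\oplus\mathcal V_u$ with $\mathcal V_u\ne\{0\}$, a norm $|\cdot|$ on each summand, and a compact convex neighborhood $\mathcal B$ of the origin in the interior of the box

$$\mathcal N=\{v:|v_s|\le1,\ |v_u|\le1\}.$$

A continuous map $\Phi$ of $\mathbb R^{n+M}$ *fits* the frame if

1. $\Phi(\mathcal B)\subset\operatorname{int}\mathcal B$;
2. $|\Phi(v)_s|<1$ for all $v\in\mathcal N$;
3. $|\Phi(v)_u|>1$ for all $v\in\mathcal N$ with $|v_u|=1$;
4. $\Phi(v)\ne v$ for all $v\in\mathcal N\setminus\operatorname{int}\mathcal B$.

By compactness, these conditions persist under perturbations of $\Phi$ that are uniformly small on $\mathcal N$.

*Lemma 4.9:* (a) If $\Phi$ fits a frame, it has a fixed point in $\mathcal B$ and a forward orbit contained in $\mathcal N\setminus\operatorname{int}\mathcal B$.

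(b) Under the hypotheses of Lemma 4.8, for every $\pi$ there are differentiable convex costs $g_i\ge0$ with $g_i(0)=0$ whose iteration map for $b=0$ fits a frame.

*Proof:* (a) The fixed point exists by Brouwer's theorem. Let $O_1$ be the set of points of $\mathcal N$ whose orbit leaves $\mathcal N$. It is relatively open, and it is nonempty by condition 3. Let $O_2$ be the set of points whose orbit stays in $\mathcal N$ and meets $\operatorname{int}\mathcal B$. It contains $\mathcal B$.

By conditions 2 and 3, an orbit that stays in $\mathcal N$ lies in $\operatorname{int}\mathcal N$ after its first point. Together with condition 1 and continuity, this shows that $O_2$ is relatively open. The sets $O_1$ and $O_2$ are disjoint and $\mathcal N$ is connected, so some point belongs to neither. Its orbit is the required one.

(b) Take $Q$ and a large $\alpha$ from Lemma 4.8. Let $\psi(t)=t^2/2$ for $0\le t\le1$ and $\psi(t)=t-\frac12$ for $t\ge1$. Define

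$$g_i(x_i)=\tfrac12x_i'Q_ix_i+\alpha\psi(\|x_i\|),$$

and let $\Phi$ be the iteration map. The second term of $g_i$ has bounded gradient. By (6) and the invertibility noted after (19), the difference $\Phi-T(Q)$ is bounded.

Let $\mathcal V_s$ and $\mathcal V_u$ be the stable and unstable subspaces of $T(Q)$. Choose $\theta\in(0,1)$ and norms such that $|T(Q)v_s|\le\theta|v_s|$ and $|T(Q)v_u|\ge\theta^{-1}|v_u|$. Scale the norms so that both components of $\Phi-T(Q)$ are everywhere smaller than $1-\theta$. Conditions 2 and 3 follow.

Near the origin, $\Phi$ equals $T(Q+\alpha I)$. A small ball in a norm contracted by this matrix gives a set $\mathcal B$ satisfying condition 1. The origin is the only saddle point, because the costs are differentiable with unique minimizer $0$ and $A'$ is injective. This gives condition 4. ■

Let $\mathcal F$ be the space of tuples $f=(f_1,\dots,f_N)$ of finite convex functions, with the topology of uniform convergence on compact sets. It is completely metrizable.

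*Theorem 4.10:* Suppose that Assumption 4 holds and $A$ is not area-free. There is a residual set of costs $f\in\mathcal F$ with the following properties.

(i) Each $f_i$ is strictly convex, and $L$ has a saddle point.

(ii) For every $\pi=(\beta,\gamma,P)$ and every $\delta>0$, some sequence generated by (3)–(4) stays within distance $\delta$ of a saddle point for all $k\ge0$, and yet

$$\inf_k\operatorname{dist}\big((x^k,\lambda^k),X^*\times\Lambda^*\big)>0,\qquad\inf_k\big(\|\Delta^k\|+\|r^{k+1}\|\big)>0.\tag{20}$$

In particular, this sequence does not converge.

*Proof:* Let $\Phi_{f,\pi}$ denote the iteration map. It is jointly continuous in $f$, $\pi$ and its argument. Indeed, if convex functions converge locally uniformly to a strongly convex function, their minimizers converge, and we apply this to one block after another.

By Lemma 4.9(b) and continuity, every $\pi$ has a compact neighborhood $\mathcal K$ in the parameter set on which one tuple $g$ and one frame serve for all parameters. Countably many such neighborhoods cover the parameter set.

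Fix one of them, with its tuple and frame, and fix an integer $j\ge1$. Let $\mathcal O(\mathcal K,j)$ be the set of $f\in\mathcal F$ for which there exist $\bar v\in\mathbb R^{n+M}$ and $\rho>0$, with $\rho\operatorname{diam}\mathcal N<1/j$, such that

$$v\mapsto\rho^{-1}\big(\Phi_{f,\pi}(\bar v+\rho v)-\bar v\big)\tag{21}$$

fits the frame for every $\pi\in\mathcal K$. This set is open, by continuity and compactness.

We next show that it is dense. Strongly convex tuples are dense in $\mathcal F$, so it suffices to approximate such a tuple $f$. The costs are finite and the constraints are feasible and affine, so there is a saddle point $\bar v=(\bar x,\bar\lambda)$. The affine function

$$\ell_i(x_i)=f_i(\bar x_i)+\bar\lambda'A_i(x_i-\bar x_i)$$

is a minorant of $f_i$.

Choose a radius $R_0$ such that, for all $\pi\in\mathcal K$, the iteration map of $g$ (with $b=0$) sends $\mathcal N$ to points whose primal blocks have norm less than $R_0$. Let $\hat g_i\ge0$ be a convex function that agrees with $g_i$ on the ball of radius $R_0$ and has a global Lipschitz constant $c$. The infimal convolution of $g_i$ with $c\|\cdot\|$, for large $c$, is such a function. For $\eta,\rho>0$, define the convex function

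$$\tilde f_i(x_i)=\max\Big\{f_i(x_i)-\eta,\ \ \ell_i(x_i)+\rho^2\hat g_i\Big(\frac{x_i-\bar x_i}\rho\Big)\Big\}.$$

Then $|\tilde f_i(x_i)-f_i(x_i)|\le\eta+c\rho\|x_i-\bar x_i\|$, so $\tilde f\to f$ as $\eta,\rho\to0$.

For fixed $\eta$ and all small $\rho$, we have $f_i-\ell_i<\eta$ on the ball $\|x_i-\bar x_i\|\le\rho R_0$. On that ball $\tilde f_i$ equals the second term of the maximum. Therefore

$$\nabla\tilde f_i(\bar x_i+\rho\xi)=A_i'\bar\lambda+\rho\nabla g_i(\xi)\qquad\text{for }\|\xi\|<R_0.$$

Substitute this into (4) and (6), and use $A\bar x=b$. On $\mathcal N$, the map (21) for $\tilde f$ then coincides with the iteration map of $g$, for every $\pi\in\mathcal K$. Thus $\tilde f\in\mathcal O(\mathcal K,j)$ for small $\rho$, which proves density.

Strictly convex tuples are also residual. For each $j$, require the midpoint inequality of every $f_i$ to be strict on the compact set of pairs $\xi,\tilde\xi$ with $\|\xi\|,\|\tilde\xi\|\le j$ and $\|\xi-\tilde\xi\|\ge1/j$. This defines a dense open set.

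Let $f$ lie in the intersection of all these countably many dense open sets. Given $\pi$ and $\delta$, choose $\mathcal K\ni\pi$ and $j>1/\delta$. By Lemma 4.9(a), $\Phi_{f,\pi}$ has a fixed point in $\bar v+\rho\mathcal B$, which is a saddle point. It also has an orbit in the compact set $\bar v+\rho(\mathcal N\setminus\operatorname{int}\mathcal B)$. This set lies within $\delta$ of the saddle point and contains no fixed point. Compactness and Lemma 4.1 give (20). ■

### D. The Classification

We can now state the main result.

*Theorem 4.11:* Fix $A$ and $b$ satisfying Assumptions 1 and 4. The following are equivalent.

(a) The matrix $A$ is area-free.

(b) There is $\gamma_0>0$ such that, with $P=0$, any $\beta>0$ and any $\gamma\in(0,\gamma_0]$, the algorithm converges to a saddle point and satisfies (9), for all costs satisfying Assumptions 2 and 3 and all starting points.

(c) There is a matrix $P$ for which the same conclusion holds with $\gamma=1$ and any $\beta>0$.

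(d) For each tuple of finite, strictly convex costs with a saddle point, there exist $\pi$ and $\delta>0$ such that the algorithm converges from every point within distance $\delta$ of $X^*\times\Lambda^*$.

*Proof:* By Theorem 4.3, (a) implies (b) and (c). Each of these implies (d). By Theorem 4.10, (d) implies (a). ■

We finally return to networks, where agent $i$ holds $x_i\in\mathbb R^d$ and the constraints have scalar coefficients. We call a matrix *reliable* if, for $P=0$ and some $\gamma>0$, the distance to the set of saddle points tends to zero for all $\beta$, all starting points and all costs satisfying Assumptions 2 and 3.

*Corollary 4.12:* Let $\bar A=[a_1,\dots,a_N]$ have nonzero columns, and let $A_i=a_i\otimes I_d$.

(a) The matrix $A$ is reliable if and only if $d=1$ or $\bar A$ is area-free.

(b) Let $d\ge2$. Suppose that no coordinate vanishes identically on $\ker\bar A$, and that the graph joining $i$ and $j$ when $a_i'a_j\ne0$ is connected. Then $A$ is reliable for every fixed ordering of the agents if and only if $\dim\ker\bar A=1$.

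*Proof:* Part (a) follows from Theorems 4.3, 4.6 and 4.10, since Assumption 4 holds for every $d\ge2$.

In (b), a one-dimensional null space has zero area in every order. For the converse, take any $i\ne j$ and an order in which they are consecutive. Exchanging them changes the area form of $\bar A$ by $\pm2(a_i'a_j)(z_iw_j-z_jw_i)$. If every order is area-free, this quantity vanishes for all $z,w\in\ker\bar A$. So the nonzero functionals $z\mapsto z_i$ and $z\mapsto z_j$ on $\ker\bar A$ are proportional whenever $a_i'a_j\ne0$. By connectedness they are all proportional, and $\dim\ker\bar A=1$. ■

In part (b), the condition $\dim\ker\bar A=1$ says that the constraint is $x_1=\dots=x_N$, after shifting and rescaling the variables. Within this class, the consensus problem of [14] is thus the only one that is reliable in every order. By contrast, the constraint $x_1+x_2+x_3=b$ is reliable on the line, while for $d\ge2$ a typical convex cost defeats every choice of constant parameters.

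## V. Conclusions

For blocks of full column rank with at least three columns, the area form decides whether the sequential ADMM can be relied on. If the form vanishes, one dual stepsize serves all convex costs with a saddle point. If it does not, tuning constant parameters to the problem fails for a residual set of costs. This is consistent with the positive results of [10] and [15], which assume error bounds or regularity that a typical convex function need not have. Scalar blocks are always reliable, so the network case is classified in every dimension.

Two questions remain. We have not classified matrices with nonzero area that have a block of one or two columns, apart from the all-scalar case and the case $\bar A\otimes I_2$. Also, our stepsizes are sufficient but not the largest possible: for incidence matrices, [14] already allows $\gamma=1$ with $P=0$.

## References

[1] K. Bredies, E. Chenchene, and E. Naldi. Graph and distributed extensions of the Douglas–Rachford method. *SIAM Journal on Optimization*, 34(2), 2024.

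[2] R. Campoy, S. B. Lindstrom, and C. López-Pastor. A unified family of multiblock ADMM schemes by means of graph splitting. *arXiv:2610.36278*, 2026.

[3] C. Chen, B. He, Y. Ye, and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Mathematical Programming*, 155:57–79, 2016.

[4] C. Conley. *Isolated Invariant Sets and the Morse Index*. American Mathematical Society, 1978.

[5] W. Deng, M.-J. Lai, Z. Peng, and W. Yin. Parallel multi-block ADMM with $o(1/k)$ convergence. *Journal of Scientific Computing*, 71:712–736, 2017.

[6] F. R. Gantmacher. *The Theory of Matrices*, volume 2. Chelsea, 1959.

[7] D. Han and X. Yuan. A note on the alternating direction method of multipliers. *Journal of Optimization Theory and Applications*, 155:227–238, 2012.

[8] B. He, M. Tao, and X. Yuan. Alternating direction method with Gaussian back substitution for separable convex programming. *SIAM Journal on Optimization*, 22(2):313–340, 2012.

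[9] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[10] M. Hong and Z.-Q. Luo. On the linear convergence of the alternating direction method of multipliers. *Mathematical Programming*, 162:165–199, 2017.

[11] V. Klee. Some new results on smoothness and rotundity in normed linear spaces. *Mathematische Annalen*, 139:51–63, 1959.

[12] T. Lin, S. Ma, and S. Zhang. On the sublinear convergence rate of multi-block ADMM. *arXiv:1408.4265*, 2014.

[13] R. T. Rockafellar. *Network Flows and Monotropic Optimization*. Wiley, 1984.

[14] E. Wei and A. Ozdaglar. Distributed alternating direction method of multipliers. *Proceedings of the 51st IEEE Conference on Decision and Control*, 2012.

[15] K. Xu and X. Wang. AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. *arXiv:2608.14396*, 2026.

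[16] Y. Xu. Hybrid Jacobian and Gauss–Seidel proximal block coordinate update methods for linearly constrained convex programming. *arXiv:1608.03928*, 2016.
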